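# How Predictable Can the Cost of a Pricing Experiment Be? Sharp Limits on Regret Concentration under Linear Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who runs a pricing experiment once pays its realized regret. We determine how tightly this cost can concentrate when demand is linear and optimal prices stay a known distance inside the price range. Under Gaussian noise, every design with worst-case expected regret at most $B$, where $\sqrt T\le B=o(T)$, has regret standard deviation $\Omega(T/B)$ on some instance. For $B=T^{1-2\alpha}$ with $0<\alpha\le1/4$, a simple design attains this order under any sub-Gaussian noise. For $\alpha<1/4$ it also attains the exact Gaussian constant. Its fluctuations can be polynomially smaller than $\sqrt B$, the size of the noise generated by its own price shocks. In the same range of budgets, the optimal worst-case probability of a deviation $y$ from the mean is $\exp(-\Theta(yB/T))$ under Gaussian noise, from $y$ of order $T/B$ to a small multiple of $T$. When a $d$-dimensional context has a $\beta$-Hölder effect with $\beta\le1$, we find the optimal standard deviation up to logarithms. At the optimal regret rate, the context effect dominates it exactly when $\beta<d/4$.

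## 1. Introduction

A seller who varies prices to learn their causal effect gives up some revenue. Before approving the experiment, the seller would like to know both the expected cost and how far the actual cost may be from it.

Simchi-Levi & Wang (2023) studied this setting through three criteria: estimation error, expected regret, and the probability of regret linear in the horizon $T$. Write $B=T^{1-2\alpha}$ with $0<\alpha\le1/4$. Their random shock design, RSD, has expected regret $O(B)$ and squared error $O(1/B)$. Its probability of linear regret is $\exp(-\Omega(B/\log\log T))$. Their lower bounds leave little room for improvement on these criteria.

Their paper also makes two suggestions that these criteria do not settle. One is that a more accurate estimate of the price effect should make regret concentrate better around its mean. The other is that a nonparametric context effect might replace the price effect as the main source of risk. Both lead to the question studied here: *for a given expected cost, how predictable can the realized cost be made?*

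### 1.1. Main results and contribution

Our lower bounds use Gaussian noise. Our upper bounds allow sub-Gaussian noise and require a known margin between optimal prices and the ends of the price range.

**Between expected revenue and predictability.** A regret budget $B$, with $\sqrt T\le B=o(T)$, forces a worst-case standard deviation of order $T/B$ (Theorem 1). In particular, every design with $O(\sqrt T)$ regret has fluctuations of order at least $\sqrt T$ on some instance. For $B=T^{1-2\alpha}$ with $0<\alpha<1/4$, the locally minimax standard deviation is asymptotically

$$\frac{\sigma^2\,\mathbb E[(p^*)^2]}{\sqrt8}\cdot\frac TB ,$$

where $\sigma^2$ is the noise variance and $p^*$ the optimal price. We attain it with a *ledger experimental design*, LED, which records what its shocks have actually cost and stops when the budget is spent (Theorem 2).

RSD misses this limit polynomially when $\alpha<1/6$. For example, at $B=T^{0.9}$ its standard deviation has order $T^{0.45}$, while that of LED has order $T^{0.1}$.

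**Between expected revenue and tail risk.** We prove matching bounds $\exp(-\Theta(yB/T))$ for deviations of size $y$ from the mean (Theorems 3 and 4). The main new range is $T/B\lesssim y\ll B$. At linear thresholds, the upper bound also removes the $\log\log T$ loss.

**Between causal inference and context learning.** For a $\beta$-Hölder context effect with $\beta\le1$, the optimal standard deviation becomes $\widetilde\Theta(T/B+T^{d/(2d+4\beta)})$, provided also that $B\ge T^{d/(d+2\beta)}$ (Theorem 5). The probability of a small linear loss keeps an exponent of order $B$ for every such $\beta$.

### 1.2. Literature Review

**Dynamic pricing and experimental design.** Our model and regret criterion are those of Simchi-Levi & Wang (2023). We compare with that conference version; the 2025 journal version adds a confidence sequence and a central limit theorem. Random shocks as instruments come from Nambiar et al. (2019). Our lower bounds use uninformative optimal prices, as do Broder & Rusmevichientong (2012) and Keskin & Zeevi (2014). Bu et al. (2022) found the optimal expected regret for partially linear demand.

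**The distribution of regret.** Fan & Glynn (2021) showed that optimized bandit algorithms have heavy regret tails, and Panda & Agrawal (2026) treat general reward classes. The closest tail result is by Simchi-Levi, Zheng & Zhu (2023). For multi-armed bandits, they obtain the exponent $xB/T$ for the event that pseudo-regret exceeds $x$. Their lower bound needs $x\gg B$, so it does not address fluctuations smaller than the mean. Fan & Glynn (2022) prove central limit theorems for the regret of particular algorithms. Chen & Lu (2026) prove a product trade-off between regret and the standard deviation of arm counts. Our law is similar in spirit, but concerns realized regret, including the demand noise.

**Statistical tools.** Theorem 1 combines second-order scores (Bhattacharyya, 1946) with integration by parts as in the van Trees inequality (Gill & Levit, 1995). The stopping rule of LED is a form of inverse sampling (Haldane, 1945).

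Throughout, $c,C>0$ are constants that may change between occurrences. They may depend on the model primitives and on $\alpha$, but not on $T$, $t$ or $y$. Tildes on order symbols hide powers of $\log T$. We write $\|\cdot\|_r$ for $L^r$ norms, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Recall that $\|X^2\|_{\psi_1}=\|X\|_{\psi_2}^2$ (Vershynin, 2018).

## 2. Formulation

In period $t$, the seller sees a context $x_t\in[0,1]^d$ with first coordinate 1. The seller charges $p_t\in[\underline p,\overline p]\subset(0,\infty)$ and observes

$$D_t=bp_t+\theta^\top x_t+\varepsilon_t .$$

The contexts are i.i.d. The noises are i.i.d., independent of the contexts, centered and sub-Gaussian, with variance $\sigma^2>0$. Both laws are fixed. A design chooses $p_t$ from the past, $x_t$ and independent randomness, and may depend on $T$. Put $\lambda=-b$. The optimal price is $p_t^*=\theta^\top x_t/(2\lambda)$.

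**Assumption 1.** $\lambda\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$ with known bounds, $\theta\in[-1,1]^d$, and $\mathbb E[x_tx_t^\top]\succeq c_0I$ for some $c_0>0$.

**Assumption 2.** For a known $\eta>0$, $p_t^*\in[\underline p+2\eta,\overline p-2\eta]$ almost surely.

The instances $\nu=(b,\theta)$ satisfying both assumptions form a compact convex set $\mathcal E$. We assume it has nonempty interior. Let $\mu_\nu=\mathbb E[(p_t^*)^2]$.

**Causality.** An estimator is judged by $\mathbb E_\nu(\hat b_T-b)^2$.

**Revenue.** Realized regret compares the seller with a clairvoyant who faces the same contexts and noises. It has two useful forms:

$$R=\sum_{t=1}^T\big[\lambda(p_t-p_t^*)^2-(p_t-p_t^*)\varepsilon_t\big]=-\sum_{t=1}^T(p_t-p_t^*)(D_t-\lambda p_t^*).\tag{1}$$

The pseudo-regret is $\tilde R=\lambda\sum_t(p_t-p_t^*)^2$. Since $R-\tilde R$ is a martingale sum,

$$\mathbb ER=\mathbb E\tilde R\ge0,\qquad \mathbb E(R-\tilde R)^2=\sigma^2\,\mathbb ER/\lambda.\tag{2}$$

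A design *has budget $B$* if $\sup_{\nu\in\mathcal E}\mathbb E_\nu R\le B$.

**Risk.** We study the standard deviation $\mathrm{sd}_\nu(R)$ and the probabilities $\mathbb P_\nu(|R-\mathbb E_\nu R|\ge y)$.

## 3. Between Expected Revenue and Predictability

### 3.1. A Lower Bound

**Theorem 1.** *Let the noise be Gaussian, and consider designs with budget $B$, where $\sqrt T\le B=o(T)$. Fix an interior instance $\nu_1$ and a neighborhood $\mathcal U\subset\mathcal E$ of it. Then $\sup_{\nu\in\mathcal U}\mathrm{sd}_\nu(R)\ge cT/B$ for large $T$. If also $B/\sqrt T\to\infty$, then*

$$\liminf_{T\to\infty}\frac BT\sup_{\nu\in\mathcal U}\mathrm{sd}_\nu(R)\ge\frac{\sigma^2\mu_{\nu_1}}{\sqrt8}.$$

The idea is to hold the data fixed and view (1) as a function of the instance. Along a suitable curve, this function has curvature of order $T$ for every data set. Expected regret stays in $[0,B]$ and cannot have such curvature throughout the curve. Since nearby instances on the curve are hard to distinguish, regret cannot stay close to its mean at all of them.

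*Proof.* Let $\lambda,\theta,p_t^*,\mu$ refer to $\nu_1$. For $v\in J=[1-\rho,1+\rho]$, let $\nu_v=(-\lambda/v^2,\theta/v)$, with $\rho$ so small that the curve lies in $\mathcal U$. Constants may depend on $\rho$.

The optimal price of $\nu_v$ is $vp_t^*$. By (1), its regret as a function of the data is

$$R_v=-\sum_t(p_t-vp_t^*)\Big(D_t-\frac{\lambda p_t^*}{v}\Big),\qquad \partial_v^2R_v=\frac{2\lambda}{v^3}\sum_tp_tp_t^*\ge c_1T\tag{3}$$

for a constant $c_1>0$. Its mean demand $\bar D_t(v)=2\lambda p_t^*/v-\lambda p_t/v^2$ satisfies

$$\bar D_t'(v)=2\lambda v^{-3}(p_t-vp_t^*),\qquad|\bar D_t''(v)|\le C.\tag{4}$$

Put $s=\sup_{v\in J}\mathrm{sd}_v(R_v)$.

*Step 1: the scores.* The likelihood $f_v$ of the data depends on $v$ only through the Gaussian demand densities. Hence

$$\partial_vf_v/f_v=M,\qquad \partial_v^2f_v/f_v=M^2-V+M_2,$$

where

$$M=\frac1{\sigma^2}\sum_t\bar D_t'\varepsilon_t,\qquad M_2=\frac1{\sigma^2}\sum_t\bar D_t''\varepsilon_t,\qquad V=\frac1{\sigma^2}\sum_t(\bar D_t')^2=\frac{4\lambda}{\sigma^2v^4}\tilde R_v .$$

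Under $\nu_v$ we have $\|M\|_2\le C\sqrt B$ and $\|M_2\|_2\le C\sqrt T$. By (2), $\mathrm{sd}(V)\le C(s+\sqrt B)$.

Let $Q=M^2-V$, which has mean zero. The increments of $M$ are conditionally Gaussian, so the partial-sum version of $M^4-6M^2V+3V^2=Q^2-4QV-2V^2$ is a martingale. Therefore

$$\mathbb EQ^2=2\,\mathbb EV^2+4\,\mathrm{Cov}(Q,V).$$

Apply Cauchy–Schwarz to the covariance and solve the resulting quadratic inequality. This gives

$$\|Q\|_2\le\sqrt2\,\|V\|_2+4\,\mathrm{sd}(V)\le\sqrt2\,\mathbb EV+6\,\mathrm{sd}(V).$$

*Step 2: comparing curvatures.* Let $G(v,w)=\mathbb E_w[R_v]$, and write partial derivatives as subscripts. Prices are bounded and $R_v$ grows at most linearly in the demands, so we may differentiate under the expectation. On the diagonal $w=v$, Step 1 and Cauchy–Schwarz give

$$|G_w|\le Cs\sqrt B,\qquad G_{ww}\le s\Big(\frac{4\sqrt2\,\lambda B}{\sigma^2v^4}+C(s+\sqrt T)\Big).$$

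Also, (3) and $\mathbb E_v\sum_t(p_t-vp_t^*)^2\le CB$ give

$$G_{vv}=2\lambda\mu T/v^2+O(\sqrt{TB}).$$

Set $m(v)=G(v,v)\in[0,B]$ and $h(v)=G_w(v,v)$. The chain rule gives $G_{vv}-G_{ww}=m''-2h'$ on the diagonal. For a smooth probability density $\phi$ supported inside $J$,

$$\int\phi\,(G_{vv}-G_{ww})=\int\phi''m+2\int\phi'h=O(B+s\sqrt B).$$

Combining the last three displays,

$$\frac{2\lambda\mu T}{(1+\rho)^2}-C\sqrt{TB}\le s\Big(\frac{4\sqrt2\,\lambda B}{\sigma^2(1-\rho)^4}+C(s+\sqrt T)\Big).\tag{5}$$

Here $\sqrt{TB}=o(T)$. If $s\le T/B$, then $s+\sqrt T\le2B$, and (5) gives $s\ge cT/B$. This proves the first claim.

If $B/\sqrt T\to\infty$, then $s+\sqrt T=o(B)$ along any subsequence on which $sB/T$ is bounded. Thus (5) gives

$$\liminf\frac{sB}T\ge\frac{\sigma^2\mu}{\sqrt8}\cdot\frac{(1-\rho)^4}{(1+\rho)^2}.$$

Since $s\le\sup_{\mathcal U}\mathrm{sd}_\nu(R)$ for every small $\rho$, letting $\rho\to0$ finishes the proof. ∎

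### 3.2. An optimal design

For the rest of this section, $B=T^{1-2\alpha}$ with $0<\alpha\le1/4$. RSD adds shocks $\pm t^{-\alpha}$ to a greedy price. Their sizes are fixed in advance, and the noise they generate accumulates.

**Proposition 1.** *For $0<\alpha<1/6$ and every $\nu\in\mathcal E$, RSD has $\mathrm{sd}_\nu(R)\sim\sigma\sqrt{B/(1-2\alpha)}$.*

In this range, making RSD's estimator more accurate makes its cost less predictable.

The remedy comes from the second form of (1). A shock $s$ around the optimal price costs $-s(D_t-\lambda p_t^*)$, which is almost observable. The seller can record these costs and buy more shocks when earlier ones happened to be cheap. We use either the *flat* spending schedule $B_t\equiv B$ or the *anytime* schedule $B_t=t^{1-2\alpha}$, which does not need $T$.

**Algorithm 1: Ledger Experimental Design (LED).** Start with $L_0=k_0=0$ and $\hat\lambda_1=\overline\lambda$. In each period $t$:

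1. Regress $D_i+\hat\lambda_tp_i$ on $x_i$, for $i<t$, by minimum-norm least squares. Let $\hat g_t$ be the fitted value at $x_t$.
2. Set $q_t=\mathrm{Proj}\big(\hat g_t/(2\hat\lambda_t),[\underline p+\eta,\overline p-\eta]\big)$.
3. Draw an independent uniform sign $\xi_t$. Set $s_t=\eta\xi_t$ if $L_{t-1}<B_t$, and $s_t=0$ otherwise.
4. Charge $p_t=q_t+s_t$ and observe $D_t$.
5. Set $L_t=L_{t-1}-s_t(D_t-\hat\lambda_tq_t)$ and $k_t=k_{t-1}+\mathbf 1\{s_t\ne0\}$.
6. Set $\hat\lambda_{t+1}=\mathrm{Proj}\big(L_t/(\eta^2k_t),[\underline\lambda/2,2\overline\lambda]\big)$. Report $\hat b_{t+1}=-\mathrm{Proj}(\hat\lambda_{t+1},[\underline\lambda,\overline\lambda])$.

The ledger $L_t$ is also the numerator of an instrumental-variable estimator. RSD fixes the denominator of its estimator, whereas LED controls the numerator.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold uniformly over $\mathcal E$.*

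*(i) With either schedule, $\mathbb E(\hat b_T-b)^2=O(1/B)$ and $\|R-B\|_2=O(T/B)$.*

*(ii) With the flat schedule,*

$$\frac{4B}{\sigma^2\mu_\nu T}\,(R-B)\ \Rightarrow\ \chi_1^2,\qquad\mathrm{sd}_\nu(R)\sim\frac{\sigma^2\mu_\nu}{\sqrt8}\cdot\frac TB .$$

Interior instances are dense in $\mathcal E$, so Theorems 1 and 2 determine the minimax constant.

**Corollary 1.** *Let the noise be Gaussian and $0<\alpha<1/4$. Among designs with budget $(1+o(1))B$, the smallest possible value of $\limsup_T(B/T)\sup_\nu\mathrm{sd}_\nu(R)$ is $\sigma^2\max_\nu\mu_\nu/\sqrt8$.*

#### 3.2.1. Proofs of Theorem 2 and Proposition 1

Write

$$e_t=\hat\lambda_t-\lambda,\qquad u_t=q_t-p_t^*,\qquad z_t=-2\lambda u_t-e_tq_t,\qquad\kappa=\lambda\eta^2 .$$

The first three quantities are bounded and are determined before $\xi_t$ and $\varepsilon_t$. Since $D_t-\hat\lambda_tq_t=-\lambda s_t+\varepsilon_t+z_t$,

$$L_t=\kappa k_t-W_t,\qquad W_t=\sum_{i\le t}s_i(\varepsilon_i+z_i).$$

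The increments of $W$ are conditionally centered and sub-Gaussian, and they vanish in unshocked periods. Hence

$$\mathbb E\exp(aW_t-Ca^2k_t)\le1\quad\text{for all real }a.\tag{6}$$

Substituting $p_t-p_t^*=s_t+u_t$ in (1) gives the exact decomposition

$$R=L_T+\lambda\sum_tu_t^2-X,\qquad X=\sum_t(u_t\varepsilon_t+s_tq_te_t).\tag{7}$$

The large noise term $\sum_ts_t\varepsilon_t$ now lies inside the ledger, which the design controls.

**Lemma 1.** *Let $\tilde B_t=B_t\wedge(\kappa t/2)$. For either schedule and all $y>0$,*

$$L_t\le B_t+C\big(1+\max_{i\le t}|\varepsilon_i|\big),\qquad\mathbb P(L_t\le\tilde B_t-y)\le Ce^{-cy},\qquad\|e_t\|_{\psi_2}\le C(t\wedge B_t)^{-1/2}.$$

*Proof.* If $i\le t$ is the last shocked period, then $L_t=L_i$ and $L_{i-1}<B_i\le B_t$. This gives the first bound.

For the second, let $i\le t$ be the last unshocked period, or $i=0$ if there is none. Then $L_i\ge\tilde B_i$. The function $t\mapsto\tilde B_t$ is concave, vanishes at zero and is at most $\kappa t/2$, so all its slopes are at most $\kappa/2$. Thus

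$$L_t-\tilde B_t\ge\kappa(t-i)/2-(W_t-W_i).$$

A union bound over $j=t-i\ge1$ bounds the probability by $\sum_j\exp(-c(y+\kappa j/2)^2/j)\le Ce^{-cy}$.

For the third, suppose $k_t<\tilde B_t/(4\kappa)$. Then either $L_t\le\tilde B_t/2$ or $-W_t>\tilde B_t/4$. By the second bound and (6), $\mathbb P(k_t<\tilde B_t/(4\kappa))\le Ce^{-c\tilde B_t}$.

Taking $a$ proportional to $\pm y$ in (6) gives $\mathbb P(|W_t|\ge yk_t,\ k_t\ge j)\le2e^{-cjy^2}$. Since $|e_{t+1}|\le|W_t|/(\eta^2k_t)$,

$$\mathbb P(|e_{t+1}|\ge y)\le2e^{-c\tilde B_ty^2}+Ce^{-c\tilde B_t}.$$

Boundedness of $e_{t+1}$ turns this into the stated norm bound. ∎

**Lemma 2.** $\|u_t\|_{\psi_2}\le C(t\wedge B_t)^{-1/2}$.

*Proof.* Let $\Gamma_t=\sum_{i<t}x_ix_i^\top$ for $t\ge2$. By Hoeffding's inequality, $\Gamma_t\succeq c_0(t-1)I/2$ except with probability $Ce^{-ct}$. On that event, since $p_i^*$ is linear in $x_i$,

$$\frac{\hat g_t}{2\hat\lambda_t}-p_t^*=\frac1{2\hat\lambda_t}\Big(-e_tp_t^*+x_t^\top\Gamma_t^{-1}\sum_{i<t}x_i\big[\varepsilon_i+e_t(s_i+u_i)\big]\Big).\tag{8}$$

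Projection only reduces the error. So $|u_t|\le C\big(|e_t|+t^{-1}|\sum_{i<t}x_i\varepsilon_i|\big)$ on that event. Lemma 1 and the boundedness of $u_t$ complete the proof. ∎

*Proof of Theorem 2(i).* The estimation bound follows from Lemma 1. Put $U=\sum_t(u_t^2+e_t^2)$. For both schedules, the triangle inequality gives

$$\|U\|_{\psi_1}\le C\sum_{t\le T}\frac1{t\wedge B_t}\le C\,\frac TB .\tag{9}$$

Moreover, $\mathbb EX^2\le C\,\mathbb EU$. For large $T$ we have $\tilde B_T=B$, so Lemma 1 gives $\|L_T-B\|_2=O(\sqrt{\log T})$. By (7),

$$\Big\|R-B-\lambda\sum_tu_t^2\Big\|_2=O\big(\sqrt{T/B}\big).\tag{10}$$

Together with (9), this proves (i). ∎

*Proof of Theorem 2(ii).* The argument works along any sequence of instances, which gives uniformity.

With the flat schedule, the shocks occupy periods $1,\dots,\tau$, where $\tau=k_T$. Put $n=B/\kappa$ and $e=e_{T+1}$. If $\tau>2n$, then $W_{\lfloor2n\rfloor}\ge B-\kappa$. Hence

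$$\mathbb P(\tau>2n)\le C\exp(-cB).\tag{11}$$

It follows that $\mathbb EW_T^2=O(B)$. Since $\kappa\tau=L_T+W_T$, we get $\tau/n\to1$ in probability.

Lemmas 1 and 2 and (11) give $\mathbb E(\sum_ts_tz_t)^2=O(\log T)$. Anscombe's theorem states that the central limit theorem for i.i.d. sums persists at random indices with $\tau/n\to1$ in probability. Applied to $\xi_t\varepsilon_t$, it yields $W_T/(\eta\sigma\sqrt n)\Rightarrow N(0,1)$. With probability tending to one, $e=-W_T/(\eta^2\tau)$. Therefore

$$Z_T:=e\sqrt{B/(\sigma^2\lambda)}\ \Rightarrow\ N(0,1).$$

All moments converge, because $\|Z_T\|_{\psi_2}$ is bounded.

Let $t_0=\lceil\sqrt{TB}\rceil$, so that $B\ll t_0\ll T$. By Lemma 2, $\|\sum_{t\le t_0}u_t^2\|_2=o(T/B)$.

Now fix $t>t_0$. Outside an event of probability $C\exp(-cB)$, we have $\tau\le2n$, the bound on $\Gamma_t$ holds, and $|u_t|<\eta$. Then $e_t=e$, the price projection is inactive, and $u_t$ equals (8). In that formula:

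- the average of $x_i\varepsilon_i$ has $L^4$ norm $O(t^{-1/2})=o(B^{-1/2})$;
- the average of $|s_i|+|u_i|$ has $L^8$ norm $O(B/t+B^{-1/2})=o(1)$;
- $|1/\hat\lambda_t-1/\lambda|\le C|e|$.

Thus $\|u_t+ep_t^*/(2\lambda)\|_4=o(B^{-1/2})$, uniformly in $t>t_0$. Square, sum, and use $T^{-1}\sum_{t>t_0}(p_t^*)^2\to\mu_\nu$ in $L^4$. With (10), this gives

$$R-B=\frac{T\mu_\nu e^2}{4\lambda}+o_{L^2}\Big(\frac TB\Big)=\frac{\sigma^2\mu_\nu T}{4B}Z_T^2+o_{L^2}\Big(\frac TB\Big).$$

Both claims follow, since $\mathrm{sd}(Z_T^2)\to\sqrt2$. ∎

*Proof of Proposition 1.* Let $s_t=\pm t^{-\alpha}$ and $u_t$ now denote RSD's shock and greedy-price error. Lemma 2 of Simchi-Levi & Wang (2023) states that $\mathbb P((\hat b_t-b)^2\ge y)\le2\exp(-cyt^{1-2\alpha})$.

RSD uses the same regression step as LED, and its projection interval contains $p_t^*$ once $t^{-\alpha}\le2\eta$. So (8) gives $\|u_t\|_4^2\le Ct^{2\alpha-1}$. By (1),

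$$R=\lambda\sum_tt^{-2\alpha}-\sum_ts_t\varepsilon_t+\sum_t\big(\lambda u_t^2+2\lambda s_tu_t-u_t\varepsilon_t\big).$$

The middle sum has variance $\sigma^2\sum_tt^{-2\alpha}\sim\sigma^2B/(1-2\alpha)$. The last sum has $L^2$ norm $O(T^{2\alpha})$, which is $o(\sqrt B)$ when $\alpha<1/6$. ∎

## 4. Between Expected Revenue and Tail Risk

### 4.1. Tail Risk of LED

**Theorem 3.** *Let $B=T^{1-2\alpha}$ with $0<\alpha\le1/4$. With either schedule, for all large $T$, all $\nu\in\mathcal E$ and all $y>0$,*

$$\mathbb P_\nu(|R-B|\ge y)\le C\exp(-cyB/T).$$

*The same bound holds for $|R-\mathbb E_\nu R|$.*

*Proof.* By enlarging $C$, we may assume $y\ge T/B=T^{2\alpha}$. We bound the three terms of (7).

Lemma 1 gives $\mathbb P(|L_T-B|\ge y)\le Ce^{-cy}+CTe^{-cy^2}\le Ce^{-cy}$. By (9), $\mathbb P(U\ge y)\le2e^{-cyB/T}$. The increments of $X$ are conditionally sub-Gaussian with variance proxy $C(u_t^2+e_t^2)$, so $\mathbb P(|X|\ge y,\ U\le y)\le2e^{-cy}$.

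A union bound proves the first claim. The second follows from $|\mathbb ER-B|=O(T/B)$. ∎

### 4.2. A Lower Bound

**Theorem 4.** *Let the noise be Gaussian, and consider designs with budget $B$, where $\sqrt T\le B=o(T)$. There is $c_2>0$ such that, for all large $T$ and all $0<y\le c_2T$,*

$$\sup_{\nu\in\mathcal E}\mathbb P_\nu(|R-\mathbb E_\nu R|\ge y)\ge\tfrac1{16}\exp(-CyB/T).$$

At $y=T/B$, this shows that the fluctuations required by Theorem 1 occur with constant probability.

*Proof.* Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log(1/\mathbb Q(A))-\log2$ for any event $A$. Hence

$$\mathbb P(A)\ge\tfrac13\quad\Longrightarrow\quad\mathbb Q(A)\ge\tfrac18\exp\big(-3\,\mathrm{KL}(\mathbb P\|\mathbb Q)\big).\tag{12}$$

We use the notation from the proof of Theorem 1.

*Case $y\le B$.* Set $\Delta^2=8y/(c_1T)$ and $v_i=1+i\Delta$ for $|i|\le I=\lfloor\rho/\Delta\rfloor$. For large $T$, $I\ge\rho/(2\Delta)$. Let $m_i=m(v_i)$, and let $A_i$ be the set of data on which $|R_{v_i}-m_i|<y$.

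By (3), every data set satisfies $R_{v_{i+1}}-2R_{v_i}+R_{v_{i-1}}\ge8y$. So if $A_{i-1}\cap A_i\cap A_{i+1}$ is nonempty, then

$$m_{i+1}-2m_i+m_{i-1}\ge4y .$$

If this held for every $|i|<I$, summing twice would give

$$2B\ge m_I+m_{-I}-2m_0\ge4yI^2\ge c_1\rho^2T/8,$$

contradicting $B=o(T)$. Therefore some triple intersection is empty. For that $i$, some $j\in\{i-1,i,i+1\}$ has $\mathbb P_{v_i}(A_j^c)\ge1/3$. By (4) and the chain rule for relative entropy,

$$\mathrm{KL}(\mathbb P_{v_i}\|\mathbb P_{v_j})\le C(\Delta^2B+\Delta^4T)\le CyB/T .$$

Now apply (12) to $A_j^c$.

*Case $B<y\le c_2T$.* Here the usual two-point change of measure suffices. Put $\delta=C_2\sqrt{y/T}$, and define $\nu'$ by $\lambda'=\lambda+\delta$ and $\theta'=(1+\delta/(2\lambda))\theta$. We choose $C_2$ large, and then $c_2$ small enough that $\nu'\in\mathcal E$.

Mean demand changes by $-\delta(p_t-p_t^*)$, so $\mathrm{KL}(\mathbb P_{\nu_1}\|\mathbb P_{\nu'})\le CyB/T$. Each optimal price changes by $p_t^*\delta/(2\lambda')\ge c\delta$.

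The event $A=\{\sum_t(p_t-p_t^*)^2\le2B/\lambda\}$ has $\nu_1$-probability at least $1/2$. On $A$, the pseudo-regret for $\nu'$ satisfies $\tilde R\ge4y$ when $C_2$ is large.

Under $\nu'$, with $a=\lambda'/(2\sigma^2)$, the variable $\exp(a(\tilde R-R)-a\tilde R/4)$ has mean one. It exceeds $e^{ay}$ on $A\cap\{R<2y\}$. Together with (12), this gives

$$\mathbb P_{\nu'}(R\ge2y)\ge\tfrac18e^{-CyB/T}-e^{-ay}\ge\tfrac1{16}e^{-CyB/T}$$

for large $T$. Finally, $\mathbb E_{\nu'}R\le B<y$, so $R\ge2y$ is a deviation of at least $y$. ∎

## 5. Between Causal Inference and Context Learning

Now let $D_t=bp_t+g(x_t)+\varepsilon_t$, with i.i.d. contexts in $[0,1]^d$ and no constant coordinate. Assume $|g(x)-g(x')|\le|x-x'|^\beta$ for a known $\beta\in(0,1]$. We keep the bounds on $\lambda$ and Assumption 2, with $p_t^*=g(x_t)/(2\lambda)$ and $\overline p-\underline p>4\eta$. Identity (1) still holds.

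Put $N=T^{d/(d+2\beta)}$. The optimal expected regret is $\widetilde\Theta(\sqrt T\vee N)$ (Bu et al., 2022).

**Theorem 5.** *(i) Let the noise be Gaussian and the contexts uniform. For large $T$, every design has $\sup_g\mathrm{sd}(R)\ge c\sqrt N$, even if it is told $b$. If a design has budget $B$ over all $(b,g)$, where $\sqrt T\le B=o(T)$, then*

$$\sup_{b,g}\mathrm{sd}(R)\ge c\,(T/B+\sqrt N),$$

*and the conclusion of Theorem 4 holds.*

*(ii) Let $0<\alpha\le1/4$ and $B=T^{1-2\alpha}\ge N$. Split $[0,1]^d$ into $K=\lceil N^{1/d}\rceil^d$ equal cubes. Run LED with the flat schedule, using cube indicators as contexts. For any context law and sub-Gaussian noise, uniformly in $(b,g)$,*

$$\mathbb E(\hat b_T-b)^2=O(1/B),\qquad\mathbb ER=B+\widetilde O(N+T/B),\qquad\mathrm{sd}(R)=\widetilde O(T/B+\sqrt N).$$

*Moreover, $\mathbb P(R\ge aT)\le\exp(-\Omega(B))$ for every fixed $a>0$.*

**Corollary 2.** *In the setting of (i), among designs with expected regret $\widetilde O(\sqrt T\vee N)$, the optimal worst-case standard deviation is as follows, up to logarithms.*

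| Smoothness | Standard deviation | Dominant source |
|---|---|---|
| $\beta\ge d/2$ | $T^{1/2}$ | price effect |
| $d/4\le\beta<d/2$ | $T^{2\beta/(d+2\beta)}$ | price effect (tied at $d/4$) |
| $\beta<d/4$ | $T^{d/(2d+4\beta)}$ | context effect |

Thus, for $d/4<\beta<d/2$, the context effect determines the expected cost while the price effect determines its uncertainty.

*Proof of Theorem 5(i).* Theorems 1 and 4 apply to the submodel with constant $g$. It remains to prove the $\sqrt N$ bound.

Fix $\lambda$ and a constant $g_0$ such that $g_0/(2\lambda)$ is strictly inside the interval of Assumption 2. Take the $K$ cubes of part (ii), and let $\varphi_j(x)$ be half the $\beta$th power of the distance from $x$ to the complement of cube $j$. For large $T$, every function $g=g_0+\sum_j\vartheta_j\varphi_j$ with $\vartheta\in[-1,1]^K$ is admissible.

Condition on the contexts, and set

$$a_j^2=\frac1{\sigma^2}\sum_t\varphi_j(x_t)^2,\qquad\chi_j=\frac1{\sigma^2a_j}\sum_t\varphi_j(x_t)\varepsilon_t,$$

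omitting indices with $a_j=0$. The $\chi_j$ are independent standard normals.

The trajectory is a function of the design's randomness and of $Y_t=D_t+\lambda p_t=g(x_t)+\varepsilon_t$, and this function does not depend on $\vartheta$. By (1),

$$R=-\sum_tp_tD_t+\frac1{4\lambda}\sum_t\big(2g(x_t)Y_t-g(x_t)^2\big)=H+\frac{\sigma^2}{2\lambda}\sum_j\Big(a_j\vartheta_j\chi_j+\tfrac12a_j^2\vartheta_j^2\Big),$$

where $H$ is the middle expression with $g_0$ in place of $g$. The statistic $H$ does not involve $\vartheta$.

Let $h(\vartheta)$ be the conditional mean of $H$. Differentiating the Gaussian density gives

$$A_j:=\mathbb E[R\chi_j\mid x]=\frac{\partial_jh}{a_j}+\frac{\sigma^2a_j\vartheta_j}{2\lambda},\qquad\tilde A_j:=\mathbb E[R(\chi_j^2-1)\mid x]=\frac{\partial_j^2h}{a_j^2}.$$

Hence $a_j^{-1}\partial_jA_j-\tilde A_j=\sigma^2/(2\lambda)$. Integrate this in $\vartheta_j$ against a smooth density supported inside $(-1,1)$. Integration by parts and Cauchy–Schwarz yield

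$$\int_{-1}^1(A_j^2+\tilde A_j^2)\,d\vartheta_j\ge c\,(a_j^2\wedge1).$$

Bessel's inequality gives $\mathrm{Var}(R\mid x)\ge\sum_j(A_j^2+\tilde A_j^2/2)$. Averaging over uniform $\vartheta$ and over the contexts,

$$\sup_\vartheta\mathrm{Var}(R)\ge c\sum_j\mathbb E(a_j^2\wedge1).$$

Finally, $\mathbb Ea_j^2\asymp TK^{-1-2\beta/d}\asymp1$ and $\mathrm{Var}(a_j^2)=O(K^{-2\beta/d})\to0$. So the right side is at least $cK\ge cN$. ∎

*Proof of Theorem 5(ii).*

*Step 1: reduction to cubes.* Let $\bar g_t$ be the conditional mean of $g$ on the cube containing $x_t$. Put

$$r_t=g(x_t)-\bar g_t,\qquad\varepsilon_t'=\varepsilon_t+r_t,\qquad p_t^\circ=\bar g_t/(2\lambda).$$

Expanding (1) gives

$$R=R'+\frac1{4\lambda}\sum_t(r_t^2+2r_t\varepsilon_t),$$

where $R'$ is (1) with $(p_t^\circ,\varepsilon_t')$ in place of $(p_t^*,\varepsilon_t)$. Since $|r_t|\le CK^{-\beta/d}$, the last sum has mean $O(N)$ and sub-Gaussian fluctuations of order $\sqrt N$.

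Given the cube labels, the $\varepsilon_t'$ are independent, centered and uniformly sub-Gaussian. So (7), (11) and Lemma 1 apply to $R'$, with $u_t=q_t-p_t^\circ$. This proves the estimation bound and gives $\|\sum_te_t^2\|_{\psi_1}\le CT/B$.

*Step 2: the error with known slope.* Let $n_t$ count earlier visits to the current cube. Let $\bar\varepsilon_t$, $\bar s_t$ and $\bar p_t$ be the averages of $\varepsilon'$, $s$ and $p$ over those visits, taken as zero if $n_t=0$.

Let $\zeta_t$ be the value $u_t$ would take if $\lambda$ replaced $\hat\lambda_t$ in lines 1–2 of the algorithm. It depends only on the cube and its earlier noises. As a function of the slope $l$ used in those lines, $q_t$ has derivative $-(q_t-\bar p_t/2)/l$ wherever the projection is inactive. Hence

$$|u_t-\zeta_t|\le C|e_t|.\tag{13}$$

Generate each cube's noises as a separate i.i.d. sequence, independent of the labels. Then $\sum_t\zeta_t^2=\sum_jF_j(T_j)$, where the visit counts $T_j$ are multinomial and the $F_j$ are independent nondecreasing random functions. The error at the $i$th visit has sub-Gaussian norm $O(i^{-1/2})$, so $\|F_j(T)\|_{\psi_1}\le C\log T$.

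Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983). Applying this to the mean functions of the $F_j$ shows that the terms $F_j(T_j)$ have nonpositive covariances. Therefore

$$\mathbb E\sum_t\zeta_t^2=\widetilde O(K),\qquad\mathrm{Var}\Big(\sum_t\zeta_t^2\Big)=\widetilde O(K).$$

Independence of the $F_j(T)$ also gives $\mathbb P(\sum_t\zeta_t^2\ge y)\le2^Ke^{-cy/\log T}$.

By (13), $\mathbb EU=\widetilde O(K+T/B)$, and $\mathbb P(U\ge aT)\le\exp(-\Omega(B))$ for each fixed $a>0$. The claims on the mean and on linear loss now follow from (7), as in Theorems 2 and 3. Also, $\|X\|_2^2=\widetilde O(K+T/B)$.

It remains to bound $\sum_t(u_t^2-\zeta_t^2)$ in $L^2$. By (13), $\|\sum_t(u_t-\zeta_t)^2\|_2=O(T/B)$. Only the cross term $\sum_t\zeta_t(u_t-\zeta_t)$ is left.

*Step 3: the cross term.* Put $\gamma_t=(1+n_t)^{-1/2}$, so that $\sum_t\gamma_t^2\le K(1+\log T)$. With probability $1-O(T^{-4})$, we have $\tau\le2n$ and, for all $t\le T$,

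$$|e_t|=\widetilde O\big((t\wedge B)^{-1/2}\big),\qquad|\bar\varepsilon_t|+|\bar s_t|=\widetilde O(\gamma_t),\qquad\Big|\sum_{t>2n}p_t^\circ\bar\varepsilon_t\Big|=\widetilde O(\sqrt T).$$

The last two bounds are sub-Gaussian martingale bounds conditional on the labels. In the last sum, each noise has coefficient $O(\log T)$. The cross term is always $O(T)$, so the exceptional event is negligible and we work on its complement.

There $|\zeta_t|=\widetilde O(\gamma_t)$. By (13) and Cauchy–Schwarz, periods $t\le2n$ contribute $\widetilde O(\sqrt K)$.

The $i$th visit to a cube occurs at a time $t\ge i$, so at that visit $|u_t|=\widetilde O(i^{-1/2}+B^{-1/2})$. Averaging gives $|\bar p_t-p_t^\circ|=\widetilde O(\gamma_t+B^{-1/2})$ whenever $n_t\ge1$.

For $t>2n$, the estimate is frozen at $\hat\lambda=\lambda+e$. If $n_t\ge1$ and neither projection is active, then

$$\zeta_t=\frac{\bar\varepsilon_t}{2\lambda},\qquad u_t=\frac{\bar\varepsilon_t+e(\bar p_t-2p_t^\circ)}{2\hat\lambda},$$

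and consequently

$$\zeta_t(u_t-\zeta_t)=-\frac{e\,p_t^\circ\bar\varepsilon_t}{4\lambda\hat\lambda}+\widetilde O\big(|e|\gamma_t(\gamma_t+B^{-1/2})\big).\tag{14}$$

If $n_t=0$, both explicit terms of (14) vanish. If a projection is active, (13) forces $|\zeta_t|\ge\eta/2$ for large $T$. Then $1/\gamma_t=\widetilde O(1)$, and the remainder absorbs both explicit terms. So (14) holds for all $t>2n$.

Summing (14) and using $K\le CB\le CT$ bounds the contribution of these periods by

$$\widetilde O\Big(\sqrt{T/B}+K/\sqrt B+\sqrt{KT}/B\Big)=\widetilde O\big(T/B+\sqrt K\big).\qquad∎$$

## 6. Discussion

The results concern realized regret, which is the cost of the experiment relative to a clairvoyant facing the same market. They do not remove the market's own revenue fluctuations. The distinction from pseudo-regret also matters. By (2), a design with expected regret of order $B$ cannot make both $\mathrm{sd}(R)$ and $\mathrm{sd}(\tilde R)$ of smaller order than $\sqrt B$. LED stabilizes the realized cost by letting the number of shocks vary.

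The margin in Assumption 2 is an addition to the original model, and we use it to place symmetric shocks. We have not determined the best constant at $\alpha=1/4$ or for anytime designs, although the order is settled in both cases. Theorem 5 leaves logarithmic gaps and does not treat $\beta>1$.

## 7. Conclusion

Under linear demand with Gaussian noise and interior optimal prices, an experiment with expected cost $B=T^{1-2\alpha}$, $0<\alpha\le1/4$, has unavoidable worst-case uncertainty of order $T/B$. Tracking the observed cost of price shocks attains this limit. It also gives an estimation error of the optimal order and optimal deviation exponents. For Hölder context effects with $\beta\le1$, at the optimal regret rate, context learning becomes the main source of this uncertainty below smoothness $d/4$.
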